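# SELECTING GOOD NORMAL REGRESSION MODELS: THE ORDER OF THE MINIMAX REGRET FOR EVERY DESIGN

Claude

*Autonomous unpublished manuscript*

## Abstract

We study empirical Bayes selection of those among $k$ normal populations whose means reach a control value. The loss is linear, sample sizes and variances are equal, and the means have a normal regression prior with $p$ covariates. Gupta and Liang (1994) obtained regret $O(k^{-1})$ at fixed parameters, under conditions on the design and the prior means. We determine the minimax scaled regret, up to absolute constants, for every full-rank design, every $k\ge p$, and every lower bound on the share of variance due to the prior. One explicit rule attains this order in all cases. We find the exact asymptotic constant when the leverages are small relative to the square of that share. For an intercept and normal covariates, with $p\to\infty$ and $p/k\to0$, we also find the exact constant in the transition from order $p/k$ to order $\sqrt{p/k}$.

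AMS 2020 Subject Classification: Primary 62F07; Secondary 62C12, 62C20.

Key words and phrases: Empirical Bayes, good population, leverage, minimax regret, normal regression model, sharp constant.

## 1. Introduction

Suppose that $\pi_i=N(\theta_i,\sigma^2)$, $i=1,\dots,k$, are independent populations whose means and variance are unknown. Call $\pi_i$ good when $\theta_i$ is at least a known control value $\theta_0$. Rules for picking out the good populations go back to Paulson (1952) and Gupta and Sobel (1958). Gupta and Liang (1994) gave the means a regression prior of the kind used by Fay and Herriot (1979), and constructed an empirical Bayes rule with regret $O(k^{-1})$. Their theorem keeps the parameters and the number of covariates fixed. Its Condition C requires (1) bounded covariates, (2) a positive definite limit of the normalized Gram matrix, and (3) prior means bounded away from $\theta_0$. They give no lower bound.

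Several later results are related. For selecting a fixed fraction of the populations under a parametric prior, Coey and Hung (2022) proved regret $O_p(k^{-1})$ and gave an example attaining that order. Chen (2022) bounded selection regret in terms of squared error regret. Chen, Lei, Sudijono, Sun and Xie (2025) treated fixed means and a prescribed class of threshold rules. They obtained order $k^{-1/2}$ up to logarithmic factors, and faster rates under further assumptions. Liang (2000) and Pensky (2003) studied nonparametric priors without covariates, Gupta and Liese (2000) found the limit law of the conditional regret for exponential populations, and Ignatiadis and Wager (2019) studied covariates under squared error loss. Some of these papers allow unequal variances or non-normal priors, which we do not. Our aim is to find the minimax regret in the model of Gupta and Liang, design by design. To our knowledge, neither its order nor the exact constants below were known for this problem.

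A sample $Y_{i1},\dots,Y_{im}$, $m\ge2$, with mean $\bar Y_i$ is drawn from $\pi_i$. The $\theta_i$ are independent draws from $N(x_i'\beta,\tau^2)$. The $k\times p$ matrix $X$ with rows $x_i'$ is known and has rank $p\ge1$, while $\beta\in R^p$, $\sigma>0$ and $\tau\ge0$ are unknown. Put
$$v^2=\sigma^2/m+\tau^2,\qquad B=\tau^2/v^2,\qquad \alpha=1-B .$$
Marginally, the $\bar Y_i$ are independent $N(x_i'\beta,v^2)$ variables, independent of the within-sample deviations.

A wrong decision about $\pi_i$ costs $|\theta_i-\theta_0|$, and the $k$ costs are averaged. A rule $d=(d_1,\dots,d_k)$ selects $\pi_i$ with probability $d_i$, which may depend on all the data. The posterior mean of $\theta_i$ and the Bayes rule are
$$\psi_i=B\bar Y_i+\alpha x_i'\beta,\qquad d_{Gi}=I(\psi_i\ge\theta_0). \tag{1.1}$$
The regret of $d$, its Bayes risk minus that of $d_G$, is
$$D(d)=\frac1k\sum_{i=1}^kD_i(d),\qquad D_i(d)=E\big[(\psi_i-\theta_0)^+-d_i(\psi_i-\theta_0)\big]. \tag{1.2}$$
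We work with the scaled regret $D(d)/v$, which does not depend on the unit of measurement.

Let $h_1,\dots,h_k$ be the leverages of $X$. Theorem 3.1 shows that the minimax scaled regret over $\{B\ge B_0\}$, for any $0\le B_0<1$, is within absolute constant factors of
$$\frac{(1-B_0)^2}{k}\left\{\sum_{i=1}^k\frac{h_i}{B_0+\sqrt{h_i}}+\frac{\kappa}{B_0+k^{-1/2}}\right\},$$
where $\kappa<1$ is an explicit function of $X$ and $\theta_0$. No part of Condition C is needed. This requires a change of rule, since without design conditions the regret of the Gupta–Liang rule can be arbitrarily large.

The other theorems concern constants. Theorem 3.2 gives the exact first-order regret, with a matching lower bound, when $\max_i h_i/B^2\to0$. Theorem 3.3 bounds the minimax scaled regret over all parameters for every design, with two constants that cannot be improved. Theorem 3.4 gives its exact asymptotic value for $B_0$ of order $\sqrt{p/k}$, when the design behaves like an intercept with normal covariates, $p\to\infty$ and $p/k\to0$.

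## 2. Empirical Bayes Selection Rules

Let $\bar Y=(\bar Y_1,\dots,\bar Y_k)'$, $H=X(X'X)^{-1}X'$, $h_i=H_{ii}$ and $e=\bar Y-H\bar Y$. Then $0\le h_i\le1$ and $\sum h_i=p$. Put
$$N=k(m-1),\qquad \nu=k-p-1,\qquad W=\sum_{i,j}(Y_{ij}-\bar Y_i)^2 .$$
When $\nu\ge1$ and $h_i<1$, define
$$V_i=\|e\|^2-\frac{e_i^2}{1-h_i},\qquad \hat\alpha_i=\frac{W/(mN)}{V_i/\nu}.$$
This is the leave-one-out variance ratio of Gupta and Liang. The variable $e_i/\sqrt{1-h_i}$ is the coordinate of $e$ along a unit vector of the residual space. Hence $V_i/v^2\sim\chi^2(\nu)$, and $\hat\alpha_i=\alpha F_i$, where $F_i\sim F(N,\nu)$ is independent of $(H\bar Y,e_i)$.

Our main rule $\hat d$ is
$$\hat d_i=I(\hat\psi_i\ge\theta_0),\qquad \hat\psi_i=(H\bar Y)_i+b_ie_i,\qquad b_i=\max(1-\hat\alpha_i,\ \nu^{-1/2}). \tag{2.1}$$
If $\nu<9$, we take $b_i=1$ instead. If $h_i=1$, then $e_i=0$ and $b_i$ plays no role; in the proofs it is then an independent variable with the same law as the other $b_j$. The idea of keeping an estimated variance component positive is familiar in small area estimation; see Li and Lahiri (2010).

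The Gupta–Liang rule $d^*$ uses the least squares estimate $\hat\beta(i)$ computed without $\bar Y_i$. Since $\bar Y_i-x_i'\hat\beta(i)=e_i/(1-h_i)$, it has the form (2.1) with $b_i$ replaced by
$$b_i^*=1-\frac{\min(\hat\alpha_i,1)}{1-h_i}. \tag{2.2}$$

To see that $d^*$ needs a design condition, take $k\ge3$, $p=1$, $\theta_0=0$, $\beta=1$ and $X=(K,1,\dots,1)'$ with $K>0$. The event $\{\hat\alpha_1\ge1,\ \hat\beta(1)<0\}$ is independent of $\bar Y_1$, and its probability $q>0$ does not depend on $K$. On this event $d_1^*=0$. Therefore $D(d^*)\ge qE\psi_1^+/k\ge qK/k$, which is unbounded in $K$.

For designs with an intercept and $1<p<k$, we also use a rule $\tilde d$ that shrinks the fitted values toward the grand mean $\bar Y_\cdot$, in the James–Stein manner (Efron and Morris, 1973). Put
$$S_0=\sum_i\{(H\bar Y)_i-\bar Y_\cdot\}^2,\qquad S_1=\frac{\|e\|^2}{k-p},\qquad \hat q=\min(1,pS_1/S_0),$$
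and define
$$\tilde d_i=I(\tilde\psi_i\ge\theta_0),\qquad \tilde\psi_i=\hat\psi_i-\hat q\{(H\bar Y)_i-\bar Y_\cdot\}. \tag{2.3}$$

Let $\mu_i=(x_i'\beta-\theta_0)/v$. For each $i$ there are independent standard normal variables $Z_1,Z_2$, independent of $b_i$, such that
$$\begin{aligned}
\Psi_i&:=(\psi_i-\theta_0)/v=\mu_i+B\sqrt{h_i}\,Z_1+B\sqrt{1-h_i}\,Z_2,\\
\hat\Psi_i&:=(\hat\psi_i-\theta_0)/v=\mu_i+\sqrt{h_i}\,Z_1+b_i\sqrt{1-h_i}\,Z_2 .
\end{aligned} \tag{2.4}$$
Put $\mathcal L(x,y)=x^+-xI(y\ge0)$, and note that
$$0\le\mathcal L(x,y)\le|x-y|\,I(|x|\le|x-y|). \tag{2.5}$$
Write $r(\mu,h,b)$ for $E\mathcal L(\Psi_i,\hat\Psi_i)$ when $(\mu_i,h_i,b_i)$ is fixed at $(\mu,h,b)$. Then
$$D(\hat d)/v=\frac1k\sum_{i=1}^kE\,r(\mu_i,h_i,b_i), \tag{2.6}$$
and the same holds for $d^*$ with $b_i^*$. Finally, put $\delta_i=(b_i-B)/\alpha$ and $\delta_i^*=(b_i^*-B)/\alpha$.

## 3. Asymptotic Optimality

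**Definition 3.1.** For $0\le B_0<1$, the minimax scaled regret is
$$\mathcal R(B_0)=\inf_d\ \sup\{D(d)/v:\ (\beta,\sigma,\tau)\text{ such that }B\ge B_0\}.$$

Thus $\mathcal R(0)$ refers to the whole parameter space. Throughout, $c$ and $C$ are positive absolute constants whose values may change, and $\phi$ and $\Phi$ are the standard normal density and distribution function. With $\omega(t)=t^2\phi(t)<1$, define
$$\kappa=\sup_{\beta\in R^p,\ w>0}\ \frac1k\sum_{i=1}^k\omega\Big(\frac{x_i'\beta-\theta_0}{w}\Big), \tag{3.1}$$
$$\Gamma(B)=\frac{(1-B)^2}{k}\left\{\sum_{i=1}^k\frac{h_i}{B+\sqrt{h_i}}+\frac{\kappa}{B+k^{-1/2}}\right\}, \tag{3.2}$$
where $0/0=0$. The number $\kappa$ measures how many prior means can lie at comparable nonzero distances from the control. The function $\Gamma$ is nonincreasing.

We first show that $D(\hat d)/v\le C\Gamma(B)$ at every parameter point.

Suppose that $p\ge k/10$. Then $\Gamma(B)\ge\alpha^2p/(2k)\ge\alpha^2/20$. Also $E\delta_i^2\le C$, by Lemma A.2(a) if $\nu\ge9$ and because $\delta_i=1$ otherwise. Lemma A.1(b) gives $Er\le C\min(\alpha,\alpha^2/B)\le2C\alpha^2$, which settles this case.

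Now suppose that $p<k/10$. Then $\nu\ge9$, and $\epsilon=\nu^{-1/2}$ lies between $k^{-1/2}$ and $2k^{-1/2}$. The $b_i$ have a common law, so in (2.6) we may replace them by a single variable $b=B+\alpha\delta\in[\epsilon,1]$. Put $T=1+|\delta|/\epsilon$. Lemma A.2(a) gives $ET^4\le C$, and
$$B\le bT,\qquad 1-b\le\alpha T,\qquad |b-B|\le\alpha\epsilon T. \tag{3.3}$$
By Lemma A.1(a), with $s_i^2=h_i+b^2(1-h_i)$,
$$r(\mu_i,h_i,b)\le\frac{Bh_i(1-b)^2}{s_i^2}+Q(\mu_i,s_i),\qquad Q(\mu,s)=\int_B^s\Big(1-\frac Bw\Big)\omega\Big(\frac\mu w\Big)dw. \tag{3.4}$$
Since $s_i\ge(b+\sqrt{h_i})/2\ge(B+\sqrt{h_i})/(2T)$, the first term is at most
$$4\alpha^2T^4\,\frac{h_i}{B+\sqrt{h_i}}. \tag{3.5}$$

For the second term, let
$$y_i=2\Big\{\sqrt{h_i+B^2(1-h_i)}-B\Big\}\le\frac{4\alpha h_i}{B+\sqrt{h_i}}\le4\alpha .$$
The map $b\mapsto s_i$ is nondecreasing and 1-Lipschitz on $[0,1]$. Hence $b\le s_i\le B+\max\{y_i,2(b-B)^+\}$. The function $Q(\mu,\cdot)$ is nonnegative, decreases up to $B$ and increases afterwards. It follows that
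$$Q(\mu_i,s_i)\le Q(\mu_i,B+y_i)+Q(\mu_i,B+2(b-B)^+)+Q(\mu_i,\min(b,B)). \tag{3.6}$$
We use the bound $\int_B^{B+y}(1-B/w)\,dw\le y^2/(B+y)$, whose right side increases in $y$. As $B+4\alpha\ge1$,
$$Q(\mu_i,B+y_i)\le y_i\,\frac{4\alpha}{B+4\alpha}\le\frac{16\alpha^2h_i}{B+\sqrt{h_i}}. \tag{3.7}$$

In the last two terms of (3.6), the limits of integration do not depend on $i$. We may therefore average under the integral sign and use $k^{-1}\sum_i\omega(\mu_i/w)\le\kappa$. By (3.3), the average of these two terms is at most
$$\kappa\left\{\frac{(2\alpha\epsilon T)^2}{B+\alpha\epsilon}+\frac{(\alpha\epsilon T)^2}{2b}\right\}\le\frac{7\kappa\alpha^2\epsilon^2T^3}{B+\epsilon}. \tag{3.8}$$
Here we used $B+\alpha\epsilon\ge\frac23(B+\epsilon)$ and $B+\epsilon\le2bT$. Taking expectations in (3.4)–(3.8) gives $D(\hat d)/v\le C\Gamma(B)$.

For the converse, Lemma A.3 with $g=1$ gives
$$\mathcal R(B)\ge\frac{\phi(0)\alpha^2}{4k}\sum_{i=1}^k\frac{h_i}{B+\sqrt{h_i}},$$
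and Lemma A.4 supplies the other term of $\Gamma(B)$. Since also $\sum\sqrt{h_i}\le\sqrt{kp}$, we have proved the main result.

**Theorem 3.1.** For all $k\ge p\ge1$, $m\ge2$, $\theta_0\in R$, every $X$ of rank $p$ and every $B_0\in[0,1)$,
$$c\,\Gamma(B_0)\le\mathcal R(B_0)\le\sup_{B\ge B_0}D(\hat d)/v\le C\,\Gamma(B_0).$$
In particular, at every parameter point,
$$D(\hat d)\le Cv\alpha^2\min\Big\{\frac{p}{kB},\sqrt{\frac pk}\Big\}.$$

The rule $\hat d$ does not use $B_0$. For fixed $B_0\in(0,1)$, the minimax order is $p/k$ for every design.

At $B_0=0$ the design matters. With an intercept we have $h_i\ge1/k$, and the term containing $\kappa$ can be dropped. In general it cannot. For $\theta_0=0$, the designs $X=(k,1,\dots,1)'$ and $X=(2^{-1},\dots,2^{-k})'$ both have $1\le\sum\sqrt{h_i}\le2$. For the first, $\kappa$ has order one and $\mathcal R(0)$ has order $k^{-1/2}$. For the second, $\kappa$ and $\mathcal R(0)$ both have order $k^{-1}$.

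We turn to exact constants. In asymptotic statements $k\to\infty$, and $p$, $m$, $X$, $\theta_0$ and the parameters may all depend on $k$.

**Condition L.** $B>0$ and $\eta:=\max_i\sqrt{h_i}/B\to0$.

This implies $1/k\le p/k\le\eta^2B^2$. Put
$$t_i=\frac{x_i'\beta-\theta_0}{Bv},\qquad \Lambda(t)=\sum_{i=1}^k\Big\{h_i+\Big(\frac2k+\frac2N\Big)t_i^2\Big\}\phi(t_i). \tag{3.9}$$

Assume Condition L. Let $(b,\delta)$ be either $(b_i,\delta_i)$ or $(b_i^*,\delta_i^*)$, and use the notation $s,\rho$ of Lemma A.1. All error terms below are uniform in $i$. On the event $|\delta|\le\sqrt\eta\,B$,
$$b=B(1+o(1)),\qquad 1-b=\alpha(1+o(1)),\qquad 0\le s-b=\frac{h_i(1-b^2)}{s+b}\le C\alpha\eta\sqrt{h_i}.$$
Consequently $s=B(1+o(1))$, and
$$(s-B)^2=\alpha^2\{\delta^2+o(h_i+\delta^2)\},\qquad B(1-\rho)=\frac{\alpha^2h_i}{2B}(1+o(1)).$$
The functions $t\phi'(t)$ and $t\omega'(t)$ are bounded. So for $w$ between $B$ and $s$, we have $\phi(\mu_i/w)=\phi(t_i)+o(1)$ and $\omega(\mu_i/w)=\omega(t_i)+o(1)$. On this event, Lemma A.1(a) therefore gives
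$$r(\mu_i,h_i,b)=\frac{\alpha^2}{2B}\big\{h_i\phi(t_i)+\delta^2\omega(t_i)+o(h_i+\delta^2)\big\}. \tag{3.10}$$

Off the event, both $r$ and the main term of (3.10) are at most $2\alpha^2(h_i+\delta^2)/B$, by Lemma A.1(b). By Lemma A.2(b),
$$E\big[(h_i+\delta^2)I(|\delta|>\sqrt\eta\,B)\big]\le\frac{C(h_i+1/k)^2}{\eta B^2}\le2C\eta\,(h_i+1/k).$$
Take expectations, insert the value of $E\delta^2$ from Lemma A.2(b), and sum over $i$. For both rules this yields
$$D(d)/v=\frac{\alpha^2}{2Bk}\{\Lambda(t)+o(p)\}. \tag{3.11}$$

Next let $L\to\infty$ with $L\eta\to0$. Let $\mathcal U$ be the set of parameter points, marked by a check, such that
$$\|X(\check\beta-\beta)\|\le Lv\sqrt p,\qquad |\ln(\check v/v)|\le L/\sqrt k,\qquad |\ln(\check\sigma/\sigma)|\le L/\sqrt k .$$
Uniformly on $\mathcal U$, the ratios $\check v/v$, $\check\alpha/\alpha$ and $\check B/B$ tend to one. Also $\check t=(1+o(1))(t+x)$ with $\|x\|\le L\sqrt p/B$. By Cauchy–Schwarz, $\sum(h_i+1/k)|x_i|\le2L\eta p$, so $\Lambda(\check t)=\Lambda(t)+o(p)$. Since (3.11) holds along every sequence satisfying Condition L, its right side is the scaled regret of both rules uniformly on $\mathcal U$. Lemma A.6 gives the matching lower bound.

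Finally, let $\Lambda^*$ be the supremum of $\Lambda(t)$ over all vectors $t_i=(x_i'\beta-\theta_0)/w$ with $\beta\in R^p$ and $w>0$. Then $p\phi(0)\le\Lambda^*\le p\phi(0)+4$. Suppose that Condition L holds at $B_0$. Since $\alpha^2/B$ decreases in $B$, (3.11) bounds the maximum scaled regret over $\{B\ge B_0\}$ from above.

For the reverse bound, take $L\to\infty$ slowly and center $\mathcal U$ at a point with $\alpha=(1-B_0)e^{-4L/\sqrt k}$, choosing $\beta$ and $v$ so that $\Lambda(t)=\Lambda^*-o(1)$. Then $\mathcal U\subset\{B\ge B_0\}$ and $B/B_0\to1$, so Lemma A.6 applies. These arguments establish the following.

**Theorem 3.2.**

(a) Under Condition L, both $\hat d$ and the Gupta–Liang rule $d^*$ satisfy (3.11).

(b) Under Condition L, if $L\to\infty$ and $L\eta\to0$, the minimax scaled regret over $\mathcal U$ is also $\dfrac{\alpha^2}{2Bk}\{\Lambda(t)+o(p)\}$.

(c) If Condition L holds with $B=B_0$, then
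$$\mathcal R(B_0)=\frac{(1-B_0)^2\Lambda^*}{2B_0k}(1+o(1)),$$
and both rules attain this value asymptotically.

Parts (1) and (2) of Condition C give $\max h_i=O(1/k)$. For fixed parameters with $\tau>0$, part (a) therefore contains the theorem of Gupta and Liang, removes part (3) of their condition, and supplies the constant.

We now consider the whole parameter space. Put $\ell=k^{-1}\sum\sqrt{h_i}$ and
$$c_0=\frac1{\sqrt{2\pi}}\Big(\frac{\sqrt5-1}{2}\Big)^{5/2}\approx0.1198,\qquad c_1=\max_{t>0}t\,\Phi(-t)\approx0.1700 .$$
The constant $c_1$ is known from treatment choice with a single normal estimate (Hirano and Porter, 2009; Tetenov, 2012).

For $k>p$, Lemma A.2(a) gives $E|b_i-B|\le C(k-p)^{-1/2}$; this bound is trivial when $\nu<9$. Also $\sum\sqrt{1-h_i}\le\sqrt{k(k-p)}$. Lemma A.1(c) then gives $D(\hat d)/v\le c_1\ell+Ck^{-1/2}$, which holds for $k=p$ as well.

At $B=0$, Lemma A.3 gives $\mathcal R(0)\ge\phi(0)\{\sqrt g-g/\sqrt{1+g}\}\,\ell$. The expression in braces is largest when $g^2+g=1$, where it equals $g^{5/2}$. Hence $\mathcal R(0)\ge c_0\ell$.

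In a one-way layout, each $x_i$ is a coordinate vector, and $h_i=1/k_j$ in a group of size $k_j$. Fix $\sigma$, take $\tau=0$, and let $t_*$ attain $c_1$. Give the coefficients the independent equiprobable values $\beta_j=\theta_0\pm t_*v/\sqrt{k_j}$. The Bayes rule for this prior compares each group mean with $\theta_0$, and its average scaled regret is $c_1\ell$. We have shown:

**Theorem 3.3.** For all $k\ge p\ge1$, $m\ge2$, $\theta_0\in R$ and every $X$ of rank $p$,
$$c_0\,\ell\le\mathcal R(0)\le\sup_{\beta,\sigma,\tau}D(\hat d)/v\le c_1\,\ell+Ck^{-1/2}.$$
For every one-way layout, $\mathcal R(0)\ge c_1\ell$.

Balanced layouts with $p\to\infty$ show that $c_1$ cannot be lowered. Our last result shows, in particular, that $c_0$ cannot be raised. Let $\bar h=p/k$, and let $J$ be uniform on $\{1,\dots,k\}$, independently of the data.

**Condition N.** (1) $p\to\infty$, $p/k\to0$, and the column space of $X$ contains the constant vectors. (2) $h_J/\bar h\to1$ in probability. (3) For every sequence of vectors $\beta$ such that $x_J'\beta$ has mean zero and variance one, $x_J'\beta$ converges in law to $N(0,1)$.

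Lemma A.7 verifies this condition for an intercept with normal covariates. For $\lambda\ge0$, define
$$\mathcal M(\lambda)=\frac1{\sqrt{2\pi}}\ \sup_{g\ge0}\left\{\sqrt{\lambda^2+g}-\sqrt{\lambda^2+\frac{g^2}{1+g}}\right\}. \tag{3.12}$$
This function is nonincreasing, and $\mathcal M(0)=c_0$. Under Condition N, Lemma A.3 and Fatou's lemma give
$$\liminf\ \mathcal R(\lambda\sqrt{\bar h})/\sqrt{\bar h}\ \ge\ \mathcal M(\lambda).$$

For the upper bound, take any sequence of parameter points with $B\ge\lambda\sqrt{\bar h}$. Put $A=\Psi_J/\sqrt{\bar h}$ and $\tilde A=(\tilde\psi_J-\theta_0)/(v\sqrt{\bar h})$, so that
$$D(\tilde d)/(v\sqrt{\bar h})=E\mathcal L(A,\tilde A).$$
By (2.4) and Lemma A.2(a), $\sum E(\hat\Psi_i-\Psi_i)^2\le p+C$. Also $\sum(\tilde\psi_i-\hat\psi_i)^2=\hat q^2S_0\le pS_1$, and $ES_1=v^2$. Therefore
$$E(\tilde A-A)^2\le C. \tag{3.13}$$
Let $\bar\mu$ be the average of the $\mu_i$. It suffices to consider subsequences along which
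$$\bar\mu/\sqrt{\bar h}\to a,\qquad \frac1p\sum_i(\mu_i-\bar\mu)^2\to g,\qquad B/\sqrt{\bar h}\to\lambda_1\ge\lambda,$$
where infinite limits are allowed.

If a limit is infinite, then $|A|\to\infty$ in probability. For $\lambda_1=\infty$, this holds because $A$ given $J$ is normal with diverging variance. For finite $\lambda_1$ and $g=\infty$, it follows from N(3). In the remaining case $A$ has bounded variance and diverging mean. By (2.5), (3.13) and Cauchy–Schwarz, $E\mathcal L(A,\tilde A)\to0$ in all three cases.

Suppose that the limits are finite. The variable $S_0/v^2$ is noncentral chi-square with $p-1$ degrees of freedom and noncentrality $\sum(\mu_i-\bar\mu)^2$. Hence $\hat q\to1/(1+g)$ in probability. Both $b_J-B$ and $(\bar Y_\cdot-\theta_0)/v-\bar\mu$ are $O_p(k^{-1/2})=o_p(\sqrt{\bar h})$. By (2.4), N(2) and N(3), the pair $(A,\tilde A)$ converges in law to
$$A_\infty=a+\sqrt g\,Z_0+\lambda_1Z_2,\qquad \tilde A_\infty=a+\frac g{1+g}(\sqrt g\,Z_0+Z_1)+\lambda_1Z_2,$$
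where $Z_0,Z_1,Z_2$ are independent standard normal variables.

The function $\mathcal L$ is continuous outside $\{y=0,\ x\ne0\}$. This set has limiting probability zero, since either $\tilde A_\infty$ has a density or $A_\infty=\tilde A_\infty=a$. Uniform integrability follows from (2.5) and (3.13). As $E(A_\infty\mid\tilde A_\infty)=\tilde A_\infty$, we obtain
$$E\mathcal L(A,\tilde A)\to EA_\infty^+-E\tilde A_\infty^+ .$$
The two limiting variables have mean $a$, and variances $\lambda_1^2+g$ and $\lambda_1^2+g^2/(1+g)$. The derivative of $E(a+sZ_0)^+$ in $s$ is $\phi(a/s)\le\phi(0)$. The limit is therefore at most $\mathcal M(\lambda_1)\le\mathcal M(\lambda)$. This proves:

**Theorem 3.4.** Under Condition N, for every fixed $\lambda\ge0$,
$$\mathcal R\big(\lambda\sqrt{p/k}\big)=\{\mathcal M(\lambda)+o(1)\}\sqrt{p/k}.$$
The rule $\tilde d$, which does not use $\lambda$, attains this value asymptotically. In particular, $\mathcal R(0)\sim c_0\sqrt{p/k}\sim c_0\ell$.

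The extra shrinkage in $\tilde d$ matters here. Take $B=0$ and $\mu_i=t_*\sqrt{\bar h}$ for all $i$. For $\hat d$, and for $d^*$ when it is defined, $\hat\Psi_J/\sqrt{\bar h}$ converges in law to $t_*+Z_1$. Their scaled regrets are then asymptotic to $c_1\sqrt{p/k}$, about 42 percent above the minimax value. Ishihara and Kurisu (2022) showed that shrinkage can lower maximum regret in a related treatment choice problem.

## 4. Appendices

The lemmas used in Section 3 are proved here.

**Lemma A.1.** Let $0\le h\le1$, let $\mu$ and $b$ be real, and put
$$s^2=h+b^2(1-h),\qquad \Delta^2=\alpha^2h+(b-B)^2(1-h),$$
with $s,\Delta\ge0$.

(a) If $s>0$ and $\rho=\{h+b(1-h)\}/s$, then $1-\rho^2=h(1-h)(1-b)^2/s^2$, and, with $Q$ as in (3.4),
$$r(\mu,h,b)=B(1-\rho)\phi(\mu/s)+Q(\mu,s).$$

(b) $r(\mu,h,b)\le\Delta$, and $r(\mu,h,b)\le2\Delta^2/B$ if $B>0$.

(c) $r(\mu,h,b)\le c_1\sqrt h+|b-B|\sqrt{1-h}$.

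Proof: Drop the index in (2.4).

(a) The identity for $\rho$ follows by expansion. Normal regression gives
$$E[\Psi I(\hat\Psi\ge0)]=\mu\Phi(\mu/s)+B\rho\,\phi(\mu/s).$$
Let $G(w)=\mu\Phi(\mu/w)+B\phi(\mu/w)$. Then $E\Psi^+=G(B)$, read as a limit if $B=0$, and $G'(w)=-(1-B/w)\omega(\mu/w)$. Thus $r=G(B)-G(s)+B(1-\rho)\phi(\mu/s)$, which is the stated formula.

(b) We have $\Delta^2=E(\hat\Psi-\Psi)^2$, so $r\le\Delta$ by (2.5). This also gives the second bound if $\Delta\ge B/2$. Otherwise $s\ge B-\Delta>B/2$. Since $\Delta^2=(s-B)^2+2sB(1-\rho)$, part (a) gives
$$r\le B(1-\rho)+(s-B)^2/B\le\Delta^2/B.$$

(c) Put $U=\mu+b\sqrt{1-h}\,Z_2$ and $\Psi^\circ=\alpha U+B\hat\Psi$. The function $\mathcal L$ is 1-Lipschitz in its first argument, and $E|\Psi-\Psi^\circ|\le|b-B|\sqrt{1-h}$. The loss $\mathcal L(\Psi^\circ,\hat\Psi)$ is at most $|U|$. It vanishes when $U$ and $\hat\Psi=U+\sqrt h\,Z_1$ have the same sign, and in particular when $h=0$. For $h>0$, its mean given $U$ is at most $|U|\Phi(-|U|/\sqrt h)\le c_1\sqrt h$. ∎

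**Lemma A.2.** (a) If $\nu\ge9$, then $E\delta_i^4\le C\nu^{-2}$.

(b) Under Condition L, for $\delta=\delta_i$ or $\delta=\delta_i^*$, uniformly in $i$ and for large $k$,
$$E\delta^4\le C(h_i+1/k)^2,\qquad E\delta^2=2/k+2/N+o(h_i+1/k).$$

Proof: Write $F=F_i=U/V$, where $U\sim\chi^2(N)/N$ and $V\sim\chi^2(\nu)/\nu$ are independent and $N>\nu$. For $\nu\ge17$, we have $E(U-V)^8\le C\nu^{-4}$ and $EV^{-8}\le C$. For $9\le\nu\le16$, we have $EF^4\le C$. Hence $E(F-1)^4\le C\nu^{-2}$ for all $\nu\ge9$. Moreover,
$$E(F-1)^2=\frac{(1+2/N)\nu^2}{(\nu-2)(\nu-4)}-\frac{2\nu}{\nu-2}+1=\frac2\nu+\frac2N+O(\nu^{-2}).$$

(a) With $\epsilon=\nu^{-1/2}$, we have $\delta_i=\max\{1-F,(\epsilon-B)/\alpha\}$. If $B\ge\epsilon$, then $|\delta_i|\le|1-F|$. Otherwise $\alpha>2/3$, and $|\delta_i|\le|1-F|+3\epsilon/2$.

(b) Here $\nu/k\to1$ and $\epsilon/B=O(\eta)$. Let $\delta^\circ=\max(1-F,-B/\alpha)$. For large $k$, both $\delta_i$ and $\delta^\circ$ are at most $|1-F|$ in absolute value. Both equal $1-F$ outside the event $|F-1|>B/2$, which has probability $O(\eta^2)$. By Cauchy–Schwarz, both have second moment $2/k+2/N+o(1/k)$. The claims for $\delta_i^*$ follow from $\delta_i^*=(\delta^\circ-h_i)/(1-h_i)$ and $\max h_i\to0$. ∎

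**Lemma A.3.** For $0\le B<1$ and $g>0$,
$$\mathcal R(B)\ge\frac{\phi(0)}k\sum_{i=1}^k\left\{\sqrt{B^2+gh_i}-\sqrt{B^2+gh_i-\frac{\alpha^2gh_i}{1+g}}\right\}.$$

Proof: Fix $v$ and $B$, and give $\beta$ the prior $N(0,gv^2(X'X)^{-1})$ of Zellner (1986). Under the joint law, $\Psi_i$ is normal with mean $-\theta_0/v$ and variance $B^2+gh_i$. By (1.1), its variance given the data is $\alpha^2gh_i/(1+g)$. Its conditional mean $\bar\Psi_i$ is thus normal with the same mean, and with variance equal to the difference of these two variances.

Every rule has $E(d_i\Psi_i)\le E\bar\Psi_i^+$. By (1.2), $\mathcal R(B)\ge k^{-1}\sum(E\Psi_i^+-E\bar\Psi_i^+)$. Now let $v\to\infty$. ∎

**Lemma A.4.** For $0\le B<1$,
$$\mathcal R(B)\ge\frac{\alpha^2\kappa}{512\,k\,(B+k^{-1/2})}.$$

Proof: We use Le Cam's two-point method. Fix $\beta$ and $w>0$, and put $t_i=(x_i'\beta-\theta_0)/w$ and $u=1/(4\sqrt k)$. Consider two parameter points with this $\beta$ and
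$$B_j=B+j\alpha u\quad(j=1,2),\qquad v_1=\frac w{B_1},\qquad \frac{v_2^2}{v_1^2}=q:=\frac{1-u}{1-2u}\le1+2u\le\frac32 .$$
They have the same $\sigma$. The Kullback–Leibler divergence between their laws for the data other than $\bar Y_i$ is $\frac{k-1}2(q-1-\ln q)\le ku^2=1/16$. By Pinsker's inequality, the minimum of the two densities of these data has integral at least $3/4$.

Let $z=\bar Y_i-x_i'\beta$. At point $j$, we have $\psi_i-\theta_0=B_j(z-z_j)$, where $z_j=-wt_i/B_j$. The two Bayes actions are opposite between $z_1$ and $z_2$. That interval has length $v_1|t_i|\alpha u/B_2$, and on it both densities of $z$ are at least $\phi(t_i)/v_2$. The integral of $\min_j|z-z_j|$ over it is a quarter of its squared length. The two values of $D_i(d)$ therefore sum to at least
$$\frac34\cdot\frac{\phi(t_i)}{v_2}\cdot\frac{B_1}4\Big(\frac{v_1t_i\alpha u}{B_2}\Big)^2 .$$
Average over $i$ and divide by $2v_2$. Since $B_2\le2B_1$ and $B_2\le B+k^{-1/2}$, the larger of the two scaled regrets is at least
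$$\frac{\alpha^2}{512\,k\,(B+k^{-1/2})}\cdot\frac1k\sum_i\omega(t_i).$$
Take the supremum over $\beta$ and $w$. ∎

**Lemma A.5.** (a) Let $K$ be a bounded interval with left endpoint $l$, let $0\le d(y)\le1$, and put $\hat a=l+\int_K(1-d(y))\,dy$. For every $a\in K$,
$$\int_K|y-a|\,|d(y)-I(y\ge a)|\,dy\ge(\hat a-a)^2/2 .$$

(b) Consider a normal family, smoothly parametrized by $z$, with information matrix $\mathcal I(z)$. Let $f$ be Lipschitz with compact support in the interior of the parameter set, $a(z)$ a smooth function, $\hat a$ a bounded statistic and $n$ a unit vector. Then
$$\Big(\int f^2\,\partial_na\,dz\Big)^2\le\int f^2E_z(\hat a-a)^2dz\cdot\int\big\{f^2\,n'\mathcal I(z)n+4(\partial_nf)^2\big\}dz .$$

Note: The link between regret and squared error of a cutoff is classical for monotone empirical Bayes tests; see van Houwelingen (1976) and Liang (2000). Part (b) is the van Trees inequality; see Gill and Levit (1995).

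Proof: (a) With integrals restricted to $K$, we have $\hat a-a=\int_{y\ge a}(1-d)-\int_{y<a}d$. One of these two integrals is at least $|\hat a-a|$. A function from $[0,\infty)$ to $[0,1]$ with integral $x$ has first moment at least $x^2/2$.

(b) Let $S$ be the score in direction $n$. Integration by parts gives
$$\int f^2\,\partial_na\,dz=\int fE_z\big[(\hat a-a)(fS+2\partial_nf)\big]dz.$$
Apply Cauchy–Schwarz and $E_zS=0$. ∎

**Lemma A.6.** Under Condition L, if $L\to\infty$ and $L\eta\to0$, the minimax scaled regret over $\mathcal U$ is at least $\frac{\alpha^2}{2Bk}\{\Lambda(t)-o(p)\}$.

Proof: Choose the unit of measurement so that $v=1$, and fix $M\ge2$. For $z=(\gamma,z_{p+1},z_{p+2})\in[-M,M]^{p+2}$, set
$$\beta(z)=\beta+(X'X)^{-1/2}\gamma,\qquad v(z)^2=e^{z_{p+1}\sqrt{2/k}},\qquad \sigma(z)^2=\sigma^2e^{z_{p+2}\sqrt{2/N}}.$$
Uniformly in $z$, the ratios $\alpha(z)/\alpha$ and $B(z)/B$ tend to one. For large $k$ these are valid parameter points in $\mathcal U$. The information matrix is $\operatorname{diag}(v(z)^{-2}I_p,1,1)$. With $u_i=(X'X)^{-1/2}x_i$, we have $\|u_i\|^2=h_i$ and $x_i'\beta(z)-\theta_0=\mu_i+u_i'\gamma$.

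Let $f(z)=\prod_jM^{-1/2}\cos\{\pi z_j/(2M)\}$ on the cube and $f=0$ outside, so that $f^2$ is a probability density. To allow $p$ to grow, we cut this prior off separately for each $i$. Put
$$f_i(z)=f(z)\min\Big\{1,\Big(2-\frac{|u_i'\gamma|}{M^2\sqrt{h_i}}\Big)^+\Big\},$$
with $f_i=f$ if $h_i=0$. Chebyshev's inequality and differentiation give, for every unit vector $n$,
$$1-M^{-2}\le\int f_i^2\le1,\qquad 2\|\partial_nf_i\|_2\le\frac\pi M+\frac2{M^2}\le\frac5M. \tag{A.1}$$

Consider an index with $|t_i|\le M$. The error terms below are uniform in such $i$, in $z$ in the support of $f_i$, and in the rule $d$. On that support,
$$t_i(z):=(\mu_i+u_i'\gamma)/B(z)=t_i+o(1).$$
With $y=\bar Y_i-\theta_0$, we have $\psi_i-\theta_0=B(z)\{y-a_i(z)\}$, where $a_i(z)=-\alpha(z)t_i(z)$. All these cutoffs lie in one interval $K_i$ of length $o(1)$ around $-\alpha t_i$. On $K_i$, the density of $y$ is $\phi(t_i)(1+o(1))$.

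Apply Lemma A.5(a) to $d_i$ as a function of $y$, with the remaining data fixed. This produces a bounded statistic $\hat a_i$, not depending on $z$, such that the regret at $z$ satisfies
$$D_i(d)\ge\frac B2\,\phi(t_i)(1-o(1))\,E_z\{\hat a_i-a_i(z)\}^2. \tag{A.2}$$

Let $n_i=(u_i',\,-t_i\sqrt{2/k},\ t_i\sqrt{2/N})'$. Differentiating $a_i$ gives
$$\nabla a_i(z)=-\frac\alpha B\Big\{n_i+o\big(\sqrt{h_i+1/k}\,\big)\Big\},$$
with the error measured in Euclidean norm. Lemma A.5(b), in the direction of $n_i$, and (A.1) yield
$$\int f_i^2E_z(\hat a_i-a_i)^2dz\ge\frac{\alpha^2}{B^2}\left\{\frac{(1-M^{-2})^2}{1+25M^{-2}}\|n_i\|^2-o(h_i+1/k)\right\}.$$
This is trivial if $n_i=0$. Since $f^2\ge f_i^2$ and $D_i\ge0$, (A.2) now gives
$$\int D(d)f^2dz\ge\frac{\alpha^2}{2Bk}\left\{\frac{(1-M^{-2})^2}{1+25M^{-2}}\sum_{|t_i|\le M}\|n_i\|^2\phi(t_i)-o(p)\right\}.$$
The sum differs from $\Lambda(t)$ by at most $p\phi(M)+4\omega(M)$, and $\Lambda(t)\le5p$. As $v(z)\to1$ uniformly and $M$ is arbitrary, the lemma follows. ∎

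**Lemma A.7.** Let $p\to\infty$ and $p/k\to0$. For each $k$, let $x_i'=(1,z_i')$, where $z_1,\dots,z_k$ are independent draws from a nonsingular normal law on $R^{p-1}$. Then the sequence of designs satisfies Condition N almost surely.

Proof: The column space is unchanged by a nonsingular affine transformation of the $z_i$, so we may take them standard normal. Let $\bar z$ and $S$ be their sample mean and covariance matrix, with divisor $k$. For each fixed $\varepsilon>0$, the following events have probability exponentially small in $k$.

1. $\|\bar z\|>\varepsilon$ or $\|S-I_{p-1}\|>\varepsilon$. Indeed, $k\|\bar z\|^2\sim\chi^2(p-1)$. Also, with probability at least $1-2e^{-x^2}$, all singular values of the matrix with rows $z_i'$ are within $C(\sqrt p+x)$ of $\sqrt k$ (Vershynin, 2018, Theorem 4.6.1).
2. More than $\varepsilon k$ indices have $|\,\|z_i\|^2/p-1|>\varepsilon$. Each index has this property with probability tending to zero, so Hoeffding's inequality applies.
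3. The empirical and true probabilities of some half-space differ by more than $\varepsilon$. The Vapnik–Chervonenkis inequality bounds this probability by $8(ek/p)^p\exp(-k\varepsilon^2/32)$ (Devroye, Györfi and Lugosi, 1996, Chapters 12 and 13).

By the Borel–Cantelli lemma, almost surely none of these occurs for large $k$, for each rational $\varepsilon>0$. Condition N(2) follows from $kh_i=1+(z_i-\bar z)'S^{-1}(z_i-\bar z)$. A standardized vector $X\beta$ has entries $u'(z_i-\bar z)$ with $u'Su=1$. Thus $\|u\|\to1$, and the half-space bound gives N(3). This property of normal samples goes back to Diaconis and Freedman (1984). ∎
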